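# Noisy Spiking Neural Networks with Bounded Currents are Stable and Spectrally Simple, Whatever Their Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Spiking neural networks (SNNs) with random weights are known to be stable under input noise, and experiments suggest that trained ones are too. No such guarantee holds for all weights, because two layers of noiseless neurons can compute parity. We show that a guarantee does hold for neurons of limited precision. We consider discrete-time leaky integrate-and-fire (LIF) networks with arbitrary fixed weights and randomly perturbed thresholds, whose input currents have sub-Gaussian fluctuations at most $B$ times the threshold noise. For depth $L$, latency $T$ and size $M$, we prove that corrupting each input bit with probability $\nu$ changes an output spike with probability at most
$$(CBT^2\log M)^{4L+8}\,\nu^{2^{-L}}.$$
The data distribution, the widths and the leaks are arbitrary, and the exponent $2^{-L}$ is optimal. For uniform inputs, the hypothesis holds whenever the weight matrices have bounded spectral norm and the thresholds are bounded. At fixed depth, such networks have Fourier spectrum concentrated on polylogarithmic degree, can be learned in quasi-polynomial time, and need stretched-exponential size to compute parity.

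## 1 Introduction

Spiking neural networks communicate through binary events and are designed for low-power hardware. A physical neuron, biological or analog, has two limitations that the usual model leaves out: its threshold is noisy, and the currents it receives have a finite range. We show that these two limitations force a network to compute a stable and simple function.

Araya, Datres and Kutyniok (2025) introduced Boolean function analysis to the study of SNNs. They proved that wide integrate-and-fire classifiers with Gaussian weights are noise stable. They deduced that these classifiers are *spectrally simple*, meaning that most of their Fourier weight lies on low degrees. They observed stability after training as well, and left its theoretical treatment open. They also asked whether large width is needed and whether the deterioration of their bound with depth is intrinsic.

Passing from random to trained weights meets a basic obstacle. Already at latency one, SNNs are threshold circuits. These compute parity in depth two and, under standard assumptions, pseudorandom functions in constant depth (Naor and Reingold, 2004). A theorem for trained networks needs a hypothesis that excludes such examples without referring to the training algorithm.

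Our hypothesis is a bound on the *dynamic range*, the ratio between the fluctuations of a neuron's input current and the noise in its threshold. It constrains the activity of the network and allows layers of very large norm, since large contributions to a current may cancel. A single layer can then amplify a coherent change of its input by a power of the width. For this reason, counting the disagreeing neurons layer by layer, as one does for random weights, does not give a useful bound.

**Contributions.**

- We bound the noise sensitivity of every noisy LIF network in terms of its dynamic range (Theorem 1). The weights may come from any learning rule, and the inputs may follow any distribution. The number of neurons and the magnitude of the weights enter only through a logarithm.
- We show that bounded spectral norms imply bounded dynamic range on uniform inputs, at every width (Theorem 2). This gives a criterion that can be read off the parameters.
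- We obtain spectral concentration on polylogarithmic degree and a lower bound for parity (Corollary 1). This is an analogue, for noisy spiking networks, of the theorem of Linial, Mansour and Nisan (1993) on AND/OR circuits.
- We show that the exponent $2^{-L}$ is optimal, and that the sub-Gaussian hypothesis cannot be replaced by a bound on any fixed moment (Proposition 1).

### 1.1 Related works

**Stability of ANNs and SNNs.** Jonasson, Steif and Zetterqvist (2023) and Jonasson (2026) study the noise sensitivity of sign networks with Gaussian weights. The closest result to ours is Theorem 2 of Araya et al. (2025). For Gaussian weights, no leak, large width $n$ and $\nu=O(n^{-1/2})$, its leading term is of order $n_LT^4\nu^{2^{-(2L+1)}}\log^{3/2}n$, and it gives concentration up to degree $\sqrt{n\log n}$. The two settings are not nested: their randomness is in the weights, and ours is in the thresholds. Wang et al. (2026) examine how membrane noise affects the flipping probability of a single LIF neuron.

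**Arbitrary weights.** Noise stability for all weights is known for one threshold gate (Peres, 2004) and for intersections of halfspaces (Kane, 2014). Qin et al. (2026) treat $k$-out-of-$m$ thresholds of halfspaces. Perturbing the parameters does not by itself make a network simple: Daniely, Srebro and Vardi (2023) show, under a cryptographic assumption, that slightly perturbed depth-three ReLU networks remain hard to learn.

**Polynomial methods.** Approximating a sigmoid by a polynomial is a standard way to treat smooth networks with norm-bounded weights (Livni et al., 2014; Zhang et al., 2016). Combining symmetrization with Markov's polynomial inequality goes back to Nisan and Szegedy (1994). We use both ideas. Our networks are discontinuous for each realization of the noise, and the new ingredient is a Bernstein-type inequality that passes through their layers.

### 1.2 Notation

We write $[a]=\{1,\dots,a\}$, set $\operatorname{sign}(0)=1$, and denote the imaginary unit by $\mathrm i$. The spectral norm of a matrix is $\|\cdot\|_{\rm op}$, and $\|X\|_{L^q}=(\mathbb E|X|^q)^{1/q}$. Throughout, $\Phi$ is either the standard Gaussian distribution function or the logistic one, $\Phi(a)=1/(1+e^{-a})$. All results hold for both choices.

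## 2 The Noisy Discrete-Time LIF Model

We use the signed LIF (sLIF) neuron of Araya et al. (2025), with a bias and a noisy threshold.

**Definition 1 (Noisy sLIF neuron).** A neuron with leak $\beta\in[0,1]$, threshold $\theta\ge0$, bias $b\in\mathbb R$ and noise level $\sigma>0$ maps currents $(I_t)_{t\in[T]}$ to a spike train $(s_t)_{t\in[T]}\in\{-1,1\}^T$ by
$$
u_t=\beta u_{t-1}+I_t+b-\tfrac\theta2(s_{t-1}+1),\qquad s_t=\operatorname{sign}(u_t-\theta+\sigma\zeta_t).
$$
Here $u_0=0$, $s_0=-1$, and $\zeta_1,\dots,\zeta_T$ are independent with distribution function $\Phi$.

This is the discrete-time escape-noise neuron (Gerstner and Kistler, 2002). It is also the model used to interpret surrogate gradient training (Gygax and Zenke, 2025).

**Definition 2 (Noisy sLIF SNN).** An $L$-layer network has $n$ input units in layer $0$ and $n_l$ noisy sLIF neurons in layer $l\in[L]$. A neuron $j$ in layer $l$ has its own parameters $\beta_j,\theta_j,b_j$ and receives the currents
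$$I_{j,t}=\sum_k w_{jk}\,s_{k,t},$$
where $k$ ranges over all units in layers below $l$. The matrix of weights entering layer $l$ is $W^{(l)}$. The variables $\zeta=(\zeta_{j,t})$ are independent of each other and of the input.

The input is a string $x\in\{-1,1\}^N$. For static inputs, $N=n$ and $x$ is presented at every step. For dynamic inputs, $N=nT$ and $x$ lists all input spikes. The classifier $f_\zeta(x)$ returns the neuron of layer $L$ with the most spikes, with ties broken by a fixed rule.

**Assumptions.** The weights are arbitrary, but they are fixed before $\zeta$ is drawn. The *size* of the network is any number $M\ge2$ that bounds the number of units, the latency $T$, and all ratios $|w_{jk}|/\sigma$, $|b_j|/\sigma$ and $\theta_j/\sigma$. Convolutions and skip connections are allowed. For $T=1$, the model is a general threshold circuit with perturbed thresholds.

## 3 Noise sensitivity and dynamic range

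**Noise sensitivity.** Let $(x,\tilde x)$ be any random pair of inputs. For $\tau\in[0,1]$, obtain $x^\tau$ from $x$ by replacing each bit with the corresponding bit of $\tilde x$, independently with probability $\tau$. The choice $\tilde x=-x$ gives random bit flips, and $\tilde x=(-1,\dots,-1)$ gives random deletion of spikes. The input $x$ may be deterministic. We speak of the *uniform case* when $x$ is uniform and $\tilde x=-x$.

**Definition 3 (Expected noise sensitivity).** For a function $g_\zeta$ of the input, set
$$\mathbf{ENS}_\nu(g)=\mathbb P\big[g_\zeta(x)\ne g_\zeta(x^\nu)\big].$$

The same $\zeta$ is used in both runs, so this is the average sensitivity of a deterministic network. In the uniform case it equals $\mathbb E_\zeta\mathbf{NS}_\nu(g_\zeta)$, where $\mathbf{NS}_\nu$ is the usual noise sensitivity.

**Definition 4 (Dynamic range).** The network has dynamic range at most $B\ge1$ for $(x,\tilde x)$ if there are constants $\bar I_{j,t}$ such that
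$$
\big\|I_{j,t}(x^\tau)-\bar I_{j,t}\big\|_{L^q}\le B\sigma\sqrt q\qquad\text{for all } j,\ t,\ \tau\in[0,1],\ q\ge1 .
$$
The norm averages over both the input and $\zeta$.

In the uniform case every $x^\tau$ is uniform. The condition then says that each current is sub-Gaussian at scale $B\sigma$ on a uniform input.

**Spectral concentration.** Write $g(x)=\sum_{S\subseteq[N]}\hat g(S)\prod_{k\in S}x_k$ for the Fourier–Walsh expansion of $g$, and put
$$\mathbf W^{>k}(g)=\sum_{|S|>k}\hat g(S)^2.$$
The function $g$ is $\epsilon$-concentrated up to degree $k$ if $\mathbf W^{>k}(g)\le\epsilon$.

## 4 Noise stability of SNN classifiers with arbitrary weights

**Bounded dynamic range.** Our main result is the following.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Consider an $L$-layer noisy sLIF SNN with latency $T$, size $M$ and dynamic range at most $B$, and set*
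$$K=\lceil CBT^2\log M\rceil .$$
*For every $\nu\in(0,1]$, every neuron $j$ in layer $l$ and every $t\in[T]$,*
$$\mathbf{ENS}_\nu(s_{j,t})\le K^{4l+8}\,\nu^{2^{-l}} .$$
*Consequently, the classifier satisfies $\mathbf{ENS}_\nu(f)\le n_LT\,K^{4L+8}\,\nu^{2^{-L}}$.*

We sketch the argument here. The full proof is in Appendix C.1.

*Proof sketch.* We prove a stronger statement by induction on $l$: every low-degree polynomial $P$ in the spikes of the first $l$ layers changes little *relative to its own $L^2$ norm*. The coefficients of $P$ affect only a negligible additive error. Cancellation therefore cannot be used to amplify a perturbation.

*Step 1: Decomposition.* Given the lower layers, the neurons of layer $l$ are independent. We expand $P$ orthogonally with respect to them. The resulting coefficients $c$ are functions of the lower layers and satisfy $\sum\|c\|^2=\|P\|^2$.

*Step 2: Descent.* Each $c$ depends analytically on the currents entering layer $l$. These currents are sub-Gaussian, so $c$ is very close to a low-degree polynomial in the lower layers, and the induction hypothesis applies to it.

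*Step 3: Threshold crossings.* A spike of layer $l$ flips with probability about $|V-V'|$, where $V$ and $V'$ are its integrated currents in the two runs. We must bound this quantity under the weight $|c|^2$. We do so by applying the induction hypothesis to $c\,e^{\mathrm i\omega V}$, which has the same norm as $c$. A Cauchy–Schwarz inequality then costs one square root per layer. ∎

**Remarks.** The theorem requires no lower bound on the widths and no relation between $\nu$ and $n$. It also applies to noiseless networks that tolerate threshold noise. Let $f_0$ be the classifier with $\zeta=0$, and suppose that $\mathbb P[f_\zeta(x)\ne f_0(x)]\le\epsilon$ in the uniform case. A union bound gives
$$\mathbf{NS}_\nu(f_0)\le2\epsilon+n_LTK^{4L+8}\nu^{2^{-L}}.$$

**Bounded spectral norms.** The hypothesis of Theorem 1 can be verified from the parameters alone.

**Theorem 2.** *Suppose that $\|W^{(l)}\|_{\rm op}\le\kappa\sigma$ for all $l$ and $\theta_j\le\kappa\sigma$ for all $j$. In the uniform case, the dynamic range is bounded by a constant depending only on $\kappa$, $L$ and $T$. Hence*
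$$\mathbf{ENS}_\nu(f)\le C_{\kappa,L,T}\;n_L(\log M)^{4L+8}\,\nu^{2^{-L}} .$$

*Proof sketch.* We reveal the spikes one layer and one time step at a time, and follow the conditional expectation of a current. Flipping different presynaptic spikes tilts the law of the next layer in directions whose Gram matrix has bounded norm. The discrete gradient of the conditional expectation therefore grows by a bounded factor at each step, and this implies sub-Gaussian concentration. See Appendix C.2. ∎

An $n\times n$ matrix with independent $\mathcal N(0,1/n)$ entries has spectral norm at most $3$ with high probability. For fixed $\sigma$, Theorem 2 thus covers the usual initialization together with every network at bounded spectral distance from it. This includes networks in which all weights have been replaced.

**Spectral simplicity.** The next corollary is proved in Appendix C.3.

**Corollary 1.** *In the setting of Theorem 1, consider the uniform case with $n_L=2$ and labels $\pm1$.*

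1. *For every $k\ge2$,*
$$\mathbb E_\zeta\mathbf W^{>k}(f_\zeta)\le6TK^{4L+8}\,k^{-2^{-L}} .$$
2. *For every integer $H\ge2$, the mean response $\bar f=\mathbb E_\zeta f_\zeta$ is $e^{-2H}$-concentrated up to degree $(K^2H)^{2^L}$.*
3. *If $f_\zeta(x)=\prod_{k\le N}x_k$ with probability at least $2/3$, then $2K^2\ge N^{2^{-L}}$.*

**Remarks.** Fix $L$, and let $B$, $T$ and $\log M$ be polylogarithmic in $N$. By part 1, with probability $0.99$ over $\zeta$ the classifier is $0.01$-concentrated up to polylogarithmic degree, and the same holds for any other constants. The low-degree algorithm of Linial et al. (1993) then learns it from uniform examples, to any constant accuracy, in quasi-polynomial time.

By part 3, a constant-depth network that computes parity needs polynomially large dynamic range, polynomially large latency, or size $\exp(N^{\Omega(1)})$.

## 5 Optimality

The following examples show that the loss with depth is intrinsic and that a tail assumption is needed. Both concern the uniform case with $T=1$ and $\sigma=1$. They are constructed in Appendix C.4.

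**Proposition 1.**

1. *There is an absolute constant $c>0$ such that, for all $L$ and $\nu\le c$, some $L$-layer network with $B=1$ and $M\le2\lceil1/\nu\rceil^L$ has an output spike with $\mathbf{ENS}_\nu\ge c\,\nu^{2^{-L}}$.*
2. *For every fixed $q\ge1$ and all large $n$, some three-layer network of polynomial size computes parity with probability at least $1-1/n$, although each of its currents satisfies $\|I-\bar I\|_{L^q}=O_q(\log^2n)$.*

In part 1, $\log M=O(L\log(1/\nu))$, so Theorem 1 is sharp up to a power of $\log(1/\nu)$ at every fixed depth. Part 2 with $q=2$ shows that a polylogarithmic bound on the variances of the currents does not ensure stability.

## 6 Conclusion

Random weights are not needed for an SNN to be stable and spectrally simple. It is enough that the thresholds are noisy and that the currents stay within a moderate multiple of this noise. The conclusion then holds however the weights were obtained.

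The results have three limitations. The constants are large, so the bounds describe scaling and are not numerical certificates. The threshold noise must be independent across time steps. Finally, we do not prove that a particular training algorithm keeps the dynamic range bounded, except when it constrains the spectral norms.

**Future directions.**

- Decide whether it suffices that all currents are bounded simultaneously with probability $1-1/\mathrm{poly}(M)$.
- Treat threshold mismatch that is constant in time when $T>1$.
- Find the optimal dependence on $B$, $T$ and $\log M$.

## A Known Results

**Fact 1 (Markov's polynomial inequality; Borwein and Erdélyi, 1995).** A real polynomial $p$ of degree at most $d$ satisfies $\max_{[0,1]}|p'|\le2d^2\max_{[0,1]}|p|$.

**Fact 2 (Orthogonal decomposition; O'Donnell, 2014, Section 8.3).** Let $P$ be a function of finitely many independent variables, and let $E_j$ average over the $j$-th one. Put
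$$P_A=\prod_{j\in A}(\mathrm{Id}-E_j)\prod_{j\notin A}E_j\,P.$$
Then $P=\sum_AP_A$. The term $P_A$ depends only on the variables in $A$ and has mean zero in each of them. Functions with these two properties for distinct sets $A$ are orthogonal.

**Fact 3 (Boucheron et al., 2013, Theorems 3.1 and 6.7).** For $F:\{-1,1\}^m\to\mathbb R$, let
$$\Lambda(F)^2=\max_z\sum_k\big(F(z^{(k)})-F(z)\big)^2,$$
where $z^{(k)}$ is $z$ with bit $k$ flipped. Under every product measure, $\operatorname{Var}F\le\Lambda(F)^2$ and $\mathbb P[|F-\mathbb EF|>a]\le2e^{-a^2/(2\Lambda(F)^2)}$. In particular, $\|F-\mathbb EF\|_{L^q}\le C'\Lambda(F)\sqrt q$ for an absolute constant $C'$.

**Fact 4 (O'Donnell, 2014, Proposition 3.3).** If $g$ takes values in $\{-1,1\}$ and $k\ge2$, then $\mathbf W^{>k}(g)\le3\,\mathbf{NS}_{1/k}(g)$.

## B Technical Lemmas

We begin with two properties of the noise.

**Lemma 1.**

(a) *For $a\in\mathbb R$ and $h\ge0$, we have $\Phi(a)-\Phi(a-h)\le h\,\Phi(a)\big(2+\log(1/\Phi(a))\big)$.*

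(b) *The function $\psi=\sqrt\Phi$ extends analytically to a neighborhood of the strip $\{a+\mathrm iy:|y|\le1\}$. On this strip, $|\psi(a+\mathrm iy)|\le2\min(1,e^{a/2})$.*

*Proof.* In the logistic case, $\log\Phi$ is $1$-Lipschitz, which gives (a). For $|y|<\pi/2$, the number $e^{-a-\mathrm iy}$ has positive real part. Hence $|1+e^{-a-\mathrm iy}|\ge\max(1,e^{-a})$, which gives (b).

Consider the Gaussian case. For $a\ge0$, part (a) follows from $\Phi'\le1/2\le\Phi(a)$. For $a<0$, the Mills ratio bound gives
$$\Phi(a)-\Phi(a-h)\le h\Phi'(a)\le h(1+|a|)\Phi(a),$$
and $1+|a|\le2+a^2/2\le2+\log(1/\Phi(a))$.

For (b), let $X$ be standard Gaussian. Integrating along a horizontal line gives
$$\Phi(a+\mathrm iy)=e^{y^2/2}\,\Phi(a)\,\mathbb E[e^{-\mathrm iyX}\mid X\le a].$$
Since $\operatorname{Var}(X\mid X\le a)\le1$, the last factor has modulus at least $1-y^2/2$. So $\Phi$ has no zero with $|y|<\sqrt2$ and has an analytic square root there. The bound follows from $\Phi(a)\le\min(1,e^{a+1/2})$. ∎

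**Conventions.** From now on we rescale so that $\sigma=1$. We fix the network of Theorem 1 and $\nu\in(0,1]$, and put
$$R=M^5,\qquad Z=M^{30T}.$$
Since $|I_{j,t}|\le M^2$, we may assume $|\bar I_{j,t}|\le M^2$.

For a complex-valued function $g$ of the spike trains, we write $g$ for its value on input $x$ and $g'$ for its value on input $x^\nu$, with the same $\zeta$. Set
$$\Delta(g)=\big(\mathbb E|g-g'|^2\big)^{1/2}.$$
The *reference run* has input $x^\tau$, where $\tau$ equals $0$, equals $\nu$, or is uniform on $[0,1]$, each with probability $1/3$. We write $\|g\|$ for the $L^2$ norm in this run. Then
$$\mathbb E|g|^2+\mathbb E|g'|^2\le3\|g\|^2,\qquad\Delta(g)\le3\|g\|.\tag{1}$$

Define the integrated currents
$$V_{j,t}=\sum_{r\le t}\beta_j^{t-r}(I_{j,r}-\bar I_{j,r}).$$
Each is an affine function of the spikes in lower layers, and its coefficients have absolute sum at most $2M^3\le R$. In the reference run, Definition 4 gives
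$$\|V_{j,t}\|_{L^q}\le TB\sqrt q\qquad(q\ge1).\tag{2}$$

Solving the recursion of Definition 1 gives $u_{j,t}-\theta_j=V_{j,t}+\rho_{j,t}(s_j)$. The offset $\rho_{j,t}$ depends only on the spikes of neuron $j$ before time $t$, and $|\rho_{j,t}|\le M(M^2+2M)+M\le R$.

Let $A$ be a set of neurons in layer $l$ and let $z\in\{-1,1\}^{A\times[T]}$. Up to a null set, $s_A=z$ holds exactly when
$$z_{j,t}\big(V_{j,t}+\rho_{j,t}(z_j)+\zeta_{j,t}\big)\ge0\qquad\text{for all }j\in A,\ t\in[T].\tag{3}$$
Given the lower layers, the neurons of layer $l$ are therefore independent, and $s_A=z$ has probability
$$\pi_A(z)=\prod_{j\in A}\prod_{t\in[T]}\Phi\big(z_{j,t}(V_{j,t}+\rho_{j,t}(z_j))\big).\tag{4}$$

We say that $P$ has *order* at most $H$ and *mass* at most $a$ if it is a finite sum $P=\sum_rF_r$, where each $F_r$ depends on the spike trains of at most $H$ units and $\sum_r\sup|F_r|\le a$. Under products, orders add and masses multiply. For an integer $H\ge1$, let $\mathcal P_l(H)$ be the set of complex-valued functions of layers $0,\dots,l$ that have order at most $H$ and mass at most $Z^H$.

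The next lemma is the only place where the dynamic range is used.

**Lemma 2.** *Let $m\le3TH$, $|\omega_0|\le1$ and $\rho_1,\dots,\rho_m\in[-R,R]$. Let each of $X_0,\dots,X_m$ have the form $\pm V_{j,t}$ with $j$ in layer $l$, and put*
$$G=e^{\mathrm i\omega_0X_0}\prod_{r=1}^m\psi(\rho_r+X_r),\qquad\Omega=24H\log Z,\qquad D=\lceil500(\Omega TB)^2\rceil .$$
*There is a function $Q$ of the layers below $l$, of order at most $D$ and mass at most $Z^D$, such that $\|G-Q\|\le Z^{-10H}$.*

*Proof.* Let $\varphi(a)=e^{-a/R}\psi(a)$. By Lemma 1(b), $\varphi$ decays exponentially at both ends of the strip, and its $L^1$ norm on each horizontal line of the strip is at most $2(R+4)$. Shifting the contour to $\operatorname{Im}a=\pm1$ shows that
$$\hat\varphi(\omega)=\frac1{2\pi}\int\varphi(a)e^{-\mathrm i\omega a}\,da\qquad\text{satisfies}\qquad|\hat\varphi(\omega)|\le Re^{-|\omega|}.$$
Fourier inversion gives $\psi(a)=\int e^{(1/R+\mathrm i\omega)a}\hat\varphi(\omega)\,d\omega$. Hence
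$$G=\int_{\mathbb R^m}e^{Y_\omega}\mu(\omega)\,d\omega,\qquad Y_\omega=\mathrm i\omega_0X_0+\sum_{r=1}^m\Big(\frac1R+\mathrm i\omega_r\Big)X_r,$$
for a deterministic function $\mu$ with $|\mu(\omega)|\le(eR)^me^{-\|\omega\|_1}$. We have $|\operatorname{Re}Y_\omega|\le m$ and
$$e^m\int e^{\|\omega\|_1/2}|\mu(\omega)|\,d\omega\le(4e^2R)^m\le Z^H.\tag{5}$$
Define
$$Q=\int_{\|\omega\|_1\le\Omega}\ \sum_{d<D}\frac{Y_\omega^d}{d!}\ \mu(\omega)\,d\omega .$$

By (5), the frequencies with $\|\omega\|_1>\Omega$ contribute at most $Z^He^{-\Omega/2}=Z^{-11H}$ to $|G-Q|$. For the other frequencies, the coefficients of the $X_r$ in $Y_\omega$ have absolute sum at most $2\Omega$. The Taylor remainder is at most $e^m|Y_\omega|^D/D!$, and (2) with $q=2D$ gives
$$\frac{\|Y_\omega^D\|}{D!}\le\Big(\frac{2e\,\Omega TB\sqrt{2D}}{D}\Big)^D\le e^{-D}.$$
Using (5) again, we obtain $\|G-Q\|\le Z^{-11H}+Z^He^{-D}\le Z^{-10H}$.

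Finally, $Q$ is a polynomial of degree less than $D$ in the spikes below layer $l$. Its coefficients have absolute sum at most
$$Z^H\sum_{d<D}\frac{(2\Omega R)^d}{d!}\le Z^He^{2\Omega}R^D\le(eR)^D\le Z^D.\qquad∎$$

Now let $P\in\mathcal P_l(H)$ with $l\ge1$. Fix the lower layers and apply Fact 2 to the spike trains of layer $l$. This gives $P=\sum_AP_A(s_A)$, where $P_A=0$ for $|A|>H$. For $|A|\le H$ and $z\in\{-1,1\}^{A\times[T]}$, define
$$c_{A,z}=P_A(z)\sqrt{\pi_A(z)} .$$
These coefficients are functions of the layers below $l$. The coefficient $c_\emptyset$ is the conditional expectation of $P$ given those layers.

**Lemma 3.** *If the constant $C$ in the definition of $K$ is large enough, the following hold.*

(a) *There are at most $Z^H$ coefficients, and $\sum_{A,z}\|c_{A,z}\|^2=\|P\|^2$. Moreover, $|c_{A,z}|^2\le Z^{4H}\pi_A(z)$.*

(b) *For every neuron $j$ in layer $l$, every $t\in[T]$ and every $\omega\in[0,1]$, there is $Q\in\mathcal P_{l-1}(K^2H^2)$ such that $\|c_{A,z}e^{\mathrm i\omega V_{j,t}}-Q\|\le Z^{-8H}$.*

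*Proof.* The number of pairs $(A,z)$ is at most $(1+2^TM)^H\le Z^H$. The identity in (a) follows from orthogonality. The pointwise bound follows from $|P_A|\le2^H\sup|P|\le Z^{2H}$.

For (b), let $F$ be one summand of $P$, and let $S$ be the set of its units in layer $l$. Then $F_A=0$ unless $A\subseteq S$. In that case,
$$F_A(z)\sqrt{\pi_A(z)}=\sum_{A'\subseteq A}(-1)^{|A\setminus A'|}\sum_{\tilde z}F(z_{A'},\tilde z)\,\pi_{S\setminus A'}(\tilde z)\sqrt{\pi_A(z)},$$
where $\tilde z$ ranges over the spike patterns of $S\setminus A'$.

This sum has at most $2^{(T+1)H}\le Z^H$ terms. In each of them, $F(z_{A'},\tilde z)$ depends on at most $H$ lower units. By (4), the rest of the term is a product of at most $3TH$ factors $\psi(\rho_r+X_r)$.

Multiply by $e^{\mathrm i\omega V_{j,t}}$, apply Lemma 2 to each product, and sum over the summands $F$. The total error is at most $Z^{2H}Z^{-10H}$. The approximant has order at most $H+D$ and mass at most $Z^{2H+D}$. Since $\log Z=30T\log M$, we have $2H+D\le K^2H^2$ when $C$ is large enough. ∎

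The last lemma compares the two runs across one layer.

**Lemma 4.** *Let $\gamma=11H\log Z$ and $\delta_{j,t}=\min(1,|V_{j,t}-V'_{j,t}|)$. Then*
$$\Delta(P)^2\le\sum_{A,z}\Big(3\Delta(c_{A,z})^2+5\gamma\sum_{j\in A,\,t\in[T]}\mathbb E\big[\delta_{j,t}\big(|c_{A,z}|^2+|c'_{A,z}|^2\big)\big]+10Z^{-6H}\Big).$$

*Proof.* Condition on the lower layers in both runs. The difference $P_A(s_A)-P'_A(s'_A)$ depends only on the noise of the neurons in $A$, and it has mean zero in the noise of each of them. These differences are therefore orthogonal, and we may treat each $A$ separately.

Fix $A$ and abbreviate $c_z=c_{A,z}$. Let $p_z$ be the conditional probability that $s_A=s'_A=z$, and define $\epsilon_z,\epsilon'_z\in[0,1]$ by
$$p_z=(1-\epsilon_z)\pi_A(z)=(1-\epsilon'_z)\pi'_A(z).$$
Split according to whether $s_A=s'_A$. The conditional second moment of $P_A(s_A)-P'_A(s'_A)$ is at most
$$\sum_z\Big(\big|\sqrt{1-\epsilon_z}\,c_z-\sqrt{1-\epsilon'_z}\,c'_z\big|^2+2\epsilon_z|c_z|^2+2\epsilon'_z|c'_z|^2\Big).$$
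Since $(1-\sqrt{1-\epsilon})^2\le\epsilon$, this is at most
$$\sum_z\big(3|c_z-c'_z|^2+5\epsilon_z|c_z|^2+5\epsilon'_z|c'_z|^2\big).$$

By (3), $p_z$ is obtained from (4) by replacing each factor with the smaller of its values in the two runs. Suppose that $\pi_A(z)\ge Z^{-10H}$. Then every factor in (4) is at least $Z^{-10H}$, and Lemma 1(a) gives $\epsilon_z\le\gamma\sum_{j\in A,t}\delta_{j,t}$. If instead $\pi_A(z)<Z^{-10H}$, Lemma 3(a) gives $|c_z|^2\le Z^{-6H}$. In both cases,
$$\epsilon_z|c_z|^2\le\gamma|c_z|^2\sum_{j\in A,\,t}\delta_{j,t}+Z^{-6H}.$$
The same argument applies to $\epsilon'_z|c'_z|^2$. Summing and taking expectations proves the lemma. ∎

## C Proofs of the main results

### C.1 Proof of Theorem 1

We prove by induction on $l$ that, for every integer $H\ge1$ and every $P\in\mathcal P_l(H)$,
$$\Delta(P)\le\eta_l(H)\,\|P\|+Z^{-H},\qquad\text{where}\quad\eta_l(H)^2=(K^2H)^{2l+4}\,\nu^{2^{-l}}.\tag{6}$$

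**Base case.** Let $l=0$ and put $\phi(\tau)=\mathbb E|P(x^\tau)-P(x)|^2$. Given $(x,\tilde x)$, the integrand is a sum of terms that each depend on at most $2TH$ of the independent replacement decisions. So $\phi$ is a nonnegative polynomial on $[0,1]$ of degree at most $2TH$, and $\phi(0)=0$.

Its primitive $\Psi(\tau)=\int_0^\tau\phi$ has degree at most $3TH$. On $[0,1]$,
$$0\le\Psi\le\Psi(1)\le2\,\mathbb E|P(x)|^2+2\int_0^1\mathbb E|P(x^\tau)|^2\,d\tau\le6\|P\|^2.$$
Applying Fact 1 twice gives
$$\Delta(P)^2=\phi(\nu)\le\nu\max_{[0,1]}|\Psi''|\le24(3TH)^4\,\nu\,\|P\|^2\le\eta_0(H)^2\|P\|^2.$$

**Inductive step.** Let $l\ge1$ and set $\eta=\eta_{l-1}(K^2H^2)$. The definition in (6) gives
$$\eta=(K^2H)^{2l+2}\nu^{2^{-l}},\qquad\eta_l(H)^2=(K^2H)^2\,\eta.$$
If $\eta\ge1$, then $\eta_l(H)\ge3$ and (6) follows from (1). We therefore assume $\eta<1$.

Fix a coefficient $c=c_{A,z}$ of $P$, an integrated current $V=V_{j,t}$ of layer $l$, and $\omega\in[0,1]$. Let $Q$ be the approximant from Lemma 3(b). Since $\|ce^{\mathrm i\omega V}\|=\|c\|$, the induction hypothesis and (1) give
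$$\Delta(ce^{\mathrm i\omega V})\le\Delta(Q)+3Z^{-8H}\le\eta\|c\|+5Z^{-8H}=:\Theta_c.\tag{7}$$
In particular, $\Delta(c)\le\Theta_c$.

Next, use the identities
$$
\begin{aligned}
c\,(e^{\mathrm i\omega V}-e^{\mathrm i\omega V'})&=(ce^{\mathrm i\omega V}-c'e^{\mathrm i\omega V'})-e^{\mathrm i\omega V'}(c-c'),\\
c'\,(e^{\mathrm i\omega V}-e^{\mathrm i\omega V'})&=(ce^{\mathrm i\omega V}-c'e^{\mathrm i\omega V'})-e^{\mathrm i\omega V}(c-c').
\end{aligned}
$$
By (7), both left-hand sides have $L^2$ norm at most $2\Theta_c$. For every real $a$,
$$\int_0^1|1-e^{\mathrm i\omega a}|^2\,d\omega=2\Big(1-\frac{\sin a}a\Big)\ge\frac14\min(1,a^2).$$
Integrating over $\omega$ therefore gives $\mathbb E[\delta_{j,t}^2|c|^2]\le16\Theta_c^2$, and likewise for $c'$. By Cauchy–Schwarz and (1),
$$\mathbb E\big[\delta_{j,t}(|c|^2+|c'|^2)\big]\le8\sqrt3\,\|c\|\,\Theta_c\le14\,\|c\|\,\Theta_c .$$

Inserting these estimates in Lemma 4, we find
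$$\Delta(P)^2\le\sum_c\big(3\Theta_c^2+70\gamma TH\,\|c\|\,\Theta_c+10Z^{-6H}\big).$$
We have $\eta<1$, $\|c\|\le\|P\|\le Z^H$ and $350\gamma TH\le Z^{2H}$. Each summand is thus at most $76\gamma TH\,\eta\,\|c\|^2+3Z^{-5H}$. By Lemma 3(a),
$$\Delta(P)^2\le76\gamma TH\,\eta\,\|P\|^2+3Z^{-4H}\le(K^2H)^2\,\eta\,\|P\|^2+Z^{-2H}.$$
The last step uses $\gamma=330\,TH\log M$ and the choice of a large $C$. Taking square roots proves (6).

**Conclusion.** A spike $s_{j,t}$ of layer $l$ belongs to $\mathcal P_l(1)$ and has norm $1$. Hence
$$\mathbf{ENS}_\nu(s_{j,t})=\tfrac14\Delta(s_{j,t})^2\le\tfrac12\big(K^{4l+8}\nu^{2^{-l}}+Z^{-2}\big).$$
If $\nu\ge M^{-4}$, then $Z^{-2}\le\nu$ and the claimed bound follows. If $\nu<M^{-4}$, it follows from
$$\mathbb P[x\ne x^\nu]\le N\nu\le M^2\nu\le\sqrt\nu.$$
The bound for the classifier is a union bound over the $n_LT$ output spikes. ∎

### C.2 Proof of Theorem 2

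Group the spikes into $LT$ blocks, one for each layer and time step. Order the blocks by layer and then by time. Let $s$ be one block, and let $z$ collect the input bits and all earlier blocks. Given $z$, the coordinates of $s$ are independent, with
$$\mathbb P[s_j=1\mid z]=\Phi(v_j),\qquad v=Uz+v^0,$$
for a fixed matrix $U$ and a fixed vector $v^0$. The matrix $U$ is a sum of at most $T$ synaptic terms and at most $T$ reset terms, each of spectral norm at most $\kappa$. Hence $\|U\|_{\rm op}\le2T\kappa$.

We claim that there is a constant $C_1\ge1$, depending only on $\kappa$ and $T$, such that for every real function $F(z,s)$,
$$G(z)=\mathbb E[F(z,s)\mid z]\qquad\text{satisfies}\qquad\Lambda(G)\le C_1\Lambda(F).\tag{8}$$

Fix $z$. Let $\pi$ be the law of $s$ given $z$, and let $\chi_j$ be $s_j$ standardized under $\pi$. Flipping $z_k$ changes $v_j$ by $h_{jk}=-2z_kU_{jk}$. The new law of $s$ has the following density with respect to $\pi$:
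$$\ell_k=\prod_j(1+Y_{jk}\chi_j),\qquad Y_{jk}=\frac{\Phi(v_j+h_{jk})-\Phi(v_j)}{\sqrt{\Phi(v_j)\Phi(-v_j)}} .$$

For both choices of $\Phi$, the ratio
$$\frac{\Phi'(a+h)+|\Phi''(a+h)|}{\sqrt{\Phi(a)\Phi(-a)}}$$
is bounded over $a\in\mathbb R$ and $|h|\le4T\kappa$. Taylor's formula therefore gives $Y_{jk}=a_jh_{jk}+e_{jk}$, with $|a_j|\le C_2$ and $|e_{jk}|\le C_2U_{jk}^2$, where $C_2=C_2(\kappa,T)$.

The matrix $(a_jh_{jk})$ has spectral norm at most $2C_2\|U\|_{\rm op}$. All absolute row and column sums of $(e_{jk})$ are at most $C_2\|U\|_{\rm op}^2$, so its spectral norm obeys the same bound. Thus $\|Y\|_{\rm op}\le y$ for a constant $y=y(\kappa,T)$.

The Gram matrix of the functions $\ell_k-1$ is
$$\Gamma_{kk'}=\mathbb E_\pi[(\ell_k-1)(\ell_{k'}-1)]=\sum_{S\ne\emptyset}\prod_{j\in S}Y_{jk}Y_{jk'} .$$
Write the sets of size $d$ as ordered tuples, and then allow repeated indices. This only adds positive semidefinite terms, so
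$$\Gamma\preceq\sum_{d\ge1}\frac{(Y^\top Y)^{\circ d}}{d!},$$
where $\circ d$ denotes the entrywise power. An entrywise power is a principal submatrix of the corresponding tensor power. Hence $\|\Gamma\|_{\rm op}\le e^{y^2}-1$, and in particular $\mathbb E_\pi\ell_k^2\le e^{y^2}$.

Now write
$$G(z^{(k)})-G(z)=\mathbb E_\pi\big[\ell_k\,\big(F(z^{(k)},s)-F(z,s)\big)\big]+\mathbb E_\pi\big[(\ell_k-1)F(z,s)\big].$$
By Cauchy–Schwarz, the squares of the first terms sum over $k$ to at most $e^{y^2}\Lambda(F)^2$. The squares of the second terms sum to at most $\|\Gamma\|_{\rm op}\operatorname{Var}_\pi F(z,\cdot)$, which is at most $e^{y^2}\Lambda(F)^2$ by Fact 3. This proves (8) with $C_1=2e^{y^2/2}$.

A current $I$ is a linear function of earlier spikes and has $\Lambda(I)\le2\kappa$. Reveal the input and then the blocks in order. By (8), each successive conditional expectation of $I$ has $\Lambda\le2\kappa C_1^{LT}$. Apply Fact 3 conditionally to each of the at most $LT+1$ martingale increments. This gives
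$$\|I-\mathbb EI\|_{L^q}\le2C'\kappa(LT+1)C_1^{LT}\sqrt q .$$
In the uniform case every $x^\tau$ is uniform, so this bounds the dynamic range. The bound on $\mathbf{ENS}_\nu(f)$ follows from Theorem 1. ∎

### C.3 Proof of Corollary 1

Part 1 follows from Fact 4 and Theorem 1 with $\nu=1/k$.

For part 2, set $H_0=H$ and $H_{r+1}=K^2H_r^2$, so that $K^2H_r=(K^2H)^{2^r}$. The label depends on two neurons, so $P_0=f$ belongs to $\mathcal P_L(H_0)$.

Given $P_r\in\mathcal P_{L-r}(H_r)$, apply Lemma 3(b) with $A=\emptyset$ and $\omega=0$. This yields $P_{r+1}\in\mathcal P_{L-r-1}(H_{r+1})$ within $Z^{-8H_r}$ of the conditional expectation of $P_r$ given the lower layers. Conditional expectation given the input is a contraction in $L^2$, so
$$\|\bar f-P_L\|\le\sum_{r<L}Z^{-8H_r}\le e^{-H}.$$
The function $P_L$ has degree at most $TH_L\le(K^2H)^{2^L}$ in $x$. Parseval's identity gives part 2.

In part 3, the Fourier coefficient of $\bar f$ at $S=[N]$ is at least $1/3$. Since $1/9>e^{-4}$, part 2 with $H=2$ forces $N\le(2K^2)^{2^L}$. ∎

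### C.4 Proof of Proposition 1

**Part 1.** Let $m=\lceil1/\nu\rceil$. Take a complete $m$-ary tree of depth $L$, with the inputs at the leaves, all weights equal to $m^{-1/2}$, and zero thresholds and biases. By symmetry, every current is a normalized sum of independent uniform signs. Khintchine's inequality then gives $B=1$.

Let $p_l$ be the probability that a given unit of layer $l$ differs between the two runs, so that $p_0=\nu$. Suppose that $p=p_{l-1}\ge1/m$. Write the two currents of a neuron in layer $l$ as $X+Y$ and $X-Y$, where $X$ sums over the agreeing children and $Y$ over the disagreeing ones.

Negating all inputs and all noise in a child's subtree negates its spike in both runs. Hence, given the set of disagreeing children, $X$ and $Y$ are independent sums of uniform signs. Chebyshev's inequality gives $|X|\le2$ with conditional probability at least $3/4$.

We also have $\mathbb EY^2=p$ and $\mathbb EY^4\le3p^2+p/m\le4p^2$. The Paley–Zygmund inequality gives $\mathbb P[Y^2\ge p/2]\ge1/16$. Therefore
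$$p_l=\mathbb E\,|\Phi(X+Y)-\Phi(X-Y)|\ge2\Phi'(3)\,\mathbb E\big[\mathbf 1_{\{|X|\le2\}}\min(1,|Y|)\big]\ge c_1\sqrt{p_{l-1}}$$
for an absolute constant $c_1\in(0,1)$.

If $\nu\le c_1^2$, the inequality $p_l\ge\nu\ge1/m$ persists at every layer. Iterating gives $p_L\ge c_1^2\nu^{2^{-L}}$.

**Part 2.** We describe spikes by values in $\{0,1\}$. This changes only the biases and the constants $\bar I$, and rescales the weights by $2$. A gate $\mathbf 1[\sum_ra_ry_r\ge k]$ with integer coefficients is implemented by a neuron with zero threshold and potential $\lambda(\sum_ra_ry_r-k+\frac12)$. This neuron errs with probability at most $\Phi(-\lambda/2)$.

Let $r_0=\lceil q\log_2n\rceil$. For $e\in\{0,1\}^{r_0}$ and $j,k\in[n]$, the first two layers consist of the gates
$$g_{e,j}=\mathbf 1\big[(x_1,\dots,x_{r_0})=e\text{ and }x_j=1\big],\qquad h_{e,k}=\mathbf 1\Big[\sum_jg_{e,j}\ge k\Big].$$
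The output gate tests whether $\sum_{e,k}(-1)^{k+1}h_{e,k}\ge1$. If no neuron errs, this sum equals $\sum_jx_j \bmod 2$.

The number $G$ of gates is polynomial in $n$ and at least $n$. Choose $\lambda=O_q(\log n)$ so that the probability of any error is at most $G^{-q}$. The currents are then bounded as follows.

- A first-layer current is always at most $\lambda(r_0+1)$ in absolute value.
- A second-layer current is at most $\lambda n$ and is nonzero with probability at most $2n^{-q}$. Its $L^q$ norm is at most $2\lambda$.
- The output current is at most $\lambda G$ in absolute value and lies in $\{0,\lambda\}$ unless some neuron errs. Its $L^q$ norm is at most $2\lambda$.

All currents therefore have $L^q$ norm $O_q(\log^2n)$, and the network computes parity with probability at least $1-1/n$. ∎
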